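# CARET model checking of multithreaded programs: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic Pushdown Networks (DPNs) model recursive programs that create threads. Nguyen and Touili reduced model checking of DPNs against single-indexed CARET formulas to the membership problem for generalized Büchi DPNs. We give a short, self-contained proof of this theorem. Our construction has one rule schema, does not guess which calls return, and changes neither the initial configuration nor the spawned ones. As in the original argument, local runs are infinite, propositions depend on control locations, and a call returns when its return address reaches the top of the stack. Some such link between returns and the stack is necessary: if calls are matched by their tags alone and internal rules are unrestricted, the problem is undecidable.

## 1 Introduction

A Dynamic Pushdown Network [5] is a family of pushdown systems $\mathcal P_1,\dots,\mathcal P_n$ whose rules may start new threads. The logic CARET [2] extends LTL with operators that jump over a procedure call or go back to the caller. A single-indexed formula $f=\bigwedge_i f_i$ asks for an execution in which every thread running $\mathcal P_i$ satisfies $f_i$.

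The main theorem of Nguyen and Touili [10, Theorem 3] reduces this question to the membership problem for generalized Büchi DPNs, which is decidable. Their construction guesses the true subformulas at each position, and also whether the current procedure will terminate. Checking these guesses takes four rule schemas with twenty-four side conditions, an auxiliary step after each return, and three families of accepting sets.

We also guess truth values, but two observations remove most of the checking.

- **Termination need not be guessed.** Suppose that an abstract until formula $\theta$ is wrongly guessed true. Then at every later position it is either being postponed or was guessed true at a call that is still open. The second alternative is itself a caller formula of CARET, which the construction can already evaluate. A single Büchi set for $\theta$ thus excludes both endless postponement and a promise made by a call that never returns.
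- **All rules can be treated alike.** Each step stamps its guess on everything it writes. The two stamps that a step reads, on the control location and on the top stack symbol, suffice for every local check.

The result is one rule schema with four conditions: one for the propositions and one for each kind of successor. The proof of the reduction (Theorem 2) uses no outside result. To deduce decidability we need only the classical emptiness test for sequential Büchi pushdown systems.

We allow all the rules of [10] and arbitrary initial stacks. We take the return point of a call to be the position where its return address becomes the top symbol, a property on which [10, Section 5.2] relies. Section 5 shows that this agrees with matching tags as brackets when calls and returns respect the stack, and that the bracket reading is undecidable in general. We do not revisit the extensions in [10] to regular valuations and locks.

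**Related work.** [2] introduced CARET and a tableau for it, and [10] is the closest work to ours. [1] gives a tableau for a richer logic on nested words. Guessing truth values and checking eventualities by Büchi sets is the classical method for LTL [13]. The strict until comes from [8], and guessing only the next-step formulas is as in [6]. Our caller formula is akin to the bit with which a nested word automaton can remember that an open call is obliged to return [3].

[11] solves single-indexed LTL model checking for DPNs by a greatest fixpoint over spawned configurations. The rule deletion in Theorem 1 is a form of that argument.

[9] model checks DPNs whose internal rules write one symbol against a fixpoint logic that subsumes CARET. It goes through the conversion of two-way alternating tree automata into nondeterministic parity automata [12]. Its running time is already exponential in the formula and polynomial in the network, so our contribution is the proof rather than the bound.

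## 2 The Logic CARET

Let $AP$ be a finite set of propositions, and let $AP'$ be its disjoint union with the set of *tags* $\{call,ret,int\}$. Formulas are given by

$$\phi ::= e \mid \neg\phi \mid \phi\vee\phi \mid X^b\phi \mid \phi\,U^b\phi \qquad (e\in AP',\ b\in\{g,a,c\}).$$

They are evaluated at the positions $x=0,1,\dots$ of an infinite run. Each position carries a set of propositions and one tag. A position tagged $call$ is a *call*, and it may have a later *return point*, defined in Section 3.2. A call $x$ is *open at* $z$ if $x<z$ and $x$ has no return point $\le z$. Three successors are defined, with $\bot$ meaning that there is none.

- The *global* successor $next^g_x$ is $x+1$.
- The *abstract* successor $next^a_x$ is $x+1$ for the tag $int$, and $\bot$ for the tag $ret$. For a call it is the return point, or $\bot$ if there is none.
- The *caller* $next^c_x$ is the latest call open at $x$, or $\bot$ if there is none.

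The *$b$-path* from $x$ starts at $x$ and follows $next^b$ as long as possible. The formula $X^b\phi$ holds at $x$ if $next^b_x\ne\bot$ and $\phi$ holds there. The formula $\phi\,U^b\psi$ holds at $x$ if $\psi$ holds somewhere on the $b$-path from $x$ and $\phi$ holds at all preceding positions of that path. Atomic formulas and Boolean connectives have their usual meaning. We write $F^g\phi$ for $true\,U^g\phi$ and $G^g\phi$ for $\neg F^g\neg\phi$.

**Strict until.** Put $\phi\,\bar U^b\psi = X^b(\phi\,U^b\psi)$. Since

$$X^b\psi\equiv false\,\bar U^b\psi, \qquad \phi\,U^b\psi\equiv\psi\vee(\phi\wedge(\phi\,\bar U^b\psi)),$$

we may take the $\bar U^b$ as the only temporal operators. If $\theta=\phi\,\bar U^b\psi$ holds at $x$, it has a *witness*: a position $z\neq x$ on the $b$-path from $x$ that satisfies $\psi$, with $\phi$ true on the path strictly between $x$ and $z$. Moreover,

$$\theta\text{ holds at }x \iff next^b_x\ne\bot\ \text{ and }\ \psi\vee(\phi\wedge\theta)\text{ holds at }next^b_x. \tag{1}$$

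## 3 Dynamic Pushdown Networks

### 3.1 Definitions

**Definition 1.** A DPN is a family $\mathcal M=\{\mathcal P_1,\dots,\mathcal P_n\}$ of *dynamic pushdown systems* (DPDSs) $\mathcal P_i=(P_i,\Gamma_i,\Delta_i)$. The $P_i$ are disjoint finite sets of control locations, and the $\Gamma_i$ are finite stack alphabets. Each $\Delta_i$ is a finite set of rules of the forms

$$p\gamma\xrightarrow{call}q\gamma_1\gamma_2\rhd d,\qquad p\gamma\xrightarrow{ret}q\epsilon\rhd d,\qquad p\gamma\xrightarrow{int}q\omega\rhd d\quad(\omega\in\Gamma_i^*).$$

Here $d$ is either $\Box$ or a *local configuration*, that is, an element of some $P_j\times\Gamma_j^*$.

A rule $p\gamma\xrightarrow{t}q\omega\rhd d$ leads from $p\gamma\omega'$ to $q\omega\omega'$. We say that this step erases $\gamma$, *writes* $\omega$, and *spawns* $d$ if $d\ne\Box$. A *local run* is an infinite sequence $p_0\omega_0,p_1\omega_1,\dots$ of configurations linked by steps, together with the rules used. Step $x$ leads from position $x$ to position $x+1$.

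A *global configuration* $\mathcal G$ is a finite multiset of local configurations. A *global run* from $\mathcal G$ is a forest of local runs. It has one root starting from each element of $\mathcal G$. Each local run has one child for each of its spawning steps, starting from the spawned configuration.

### 3.2 Single-indexed CARET on DPNs

Fix $\lambda:\bigcup_iP_i\to2^{AP}$. Position $x$ of a local run carries the propositions $\lambda(p_x)$ and the tag $t_x$ of step $x$. If a call $x$ writes $\gamma_1\gamma_2$, this occurrence of $\gamma_2$ is its *return symbol*. The *return point* of $x$ is the position, if any, at which that occurrence is on top of the stack. It is unique, because every step erases the top symbol. Thus $x$ is open at $z$ exactly when its return symbol lies in $\omega_z$ below the top.

**Definition 2.** Let $f=\bigwedge_{i=1}^nf_i$, where the $f_i$ are CARET formulas. We write $\mathcal G\models f$ if there is a global run from $\mathcal G$ in which, for every $i$, every local run of $\mathcal P_i$ satisfies $f_i$ at position $0$.

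A position $y>0$ is an *entry* if $y-1$ is a call. Let $w(y)<y$ be the step that wrote the top symbol of $\omega_y$, with $w(y)=\bot$ if that symbol belongs to the initial stack.

**Lemma 1.** *In every local run:*

- **(S1)** *The caller path from $z$ consists of $z$ and the calls open at $z$.*
- **(S2)** *If $next^a_x\neq\bot$, every call open at $next^a_x$ is open at $x$.*
- **(S3)** *A call $x$ has return point $y$ iff $w(y)=x$ and $y$ is not an entry.*
- **(S4)** *If $y$ is not an entry, the calls open at $y$ are those open at $w(y)$. There are none if $w(y)=\bot$.*

*Proof.* The first symbol written by a call $x$ is on top exactly at the entry $x+1$. This gives (S3). Consider any other symbol written by any step $x$. While it stays on the stack, nothing beneath it changes, so the return symbols beneath it are those of the calls open at $x$. An initial symbol has no return symbol beneath it. This gives (S4), and (S2) for calls. For an $int$ step, (S2) holds because no return symbol is written. Finally, apply the same observation to the return symbol of $v=next^c_z$. The calls open at $z$ are $v$ and those open at $v$, and (S1) follows by induction. ∎

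## 4 Model-Checking Single-indexed CARET on DPNs

### 4.1 Büchi DPNs

**Definition 3.** A *generalized Büchi DPDS* (GBDPDS) is a DPDS with a finite family of sets of control locations. A local run is *accepting* if it visits each of these sets infinitely often. A *GBDPN* $\mathcal{BM}$ is a DPN made of GBDPDSs. Its language $\mathcal L(\mathcal{BM})$ consists of the global configurations that have a global run all of whose local runs are accepting.

Membership in $\mathcal L(\mathcal{BM})$ is known to be decidable [11, 10]. For completeness we derive this from the following sequential result [4, 7]: *given a pushdown system, a set $F$ of control locations and a configuration $c$, one can decide in polynomial time whether some run from $c$ visits $F$ infinitely often.* A counter that cycles through the accepting sets extends this to several sets.

**Theorem 1.** *Whether $\mathcal G\in\mathcal L(\mathcal{BM})$ is decidable in polynomial time.*

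*Proof.* Call a local configuration *dead* if no accepting local run of the current network starts from it. This ignores spawns, so the result just quoted decides it. As long as some rule spawns a dead configuration, delete that rule. No global run with only accepting local runs uses such a rule, so the language is unchanged.

When this stops, $\mathcal G$ is in the language iff none of its elements is dead. Necessity is clear. For sufficiency, choose an accepting local run from each element, then from each configuration that these runs spawn, and so on. No spawned configuration is dead, so the choice is always possible. There are at most as many deletions as rules. ∎

### 4.2 From CARET model checking to membership in a GBDPN

Fix $i$, and write $f_i$ with strict untils only. Let $T$ consist of the strict until subformulas of $f_i$ and, for each such subformula $\theta=\phi\,\bar U^a\psi$, the formula

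$$\hat\theta=true\,\bar U^c\,\theta .$$

By (S1), $\hat\theta$ says that $\theta$ holds at some open call. Let $T^b$ be the set of members of $T$ whose outermost operator is $\bar U^b$.

A *label* is any set $A\subseteq AP'\cup T$. For a Boolean combination $\chi$ of members of $AP'\cup T$, write $A\Vdash\chi$ if $\chi$ is true when exactly the members of $A$ are set to true. In view of (1), put

$$A^b=A\cap T^b,\qquad Pre^b(A)=\{\theta=\phi\,\bar U^b\psi\in T^b \mid A\Vdash\psi\vee(\phi\wedge\theta)\}.$$

**Construction of the GBDPDS.** The control locations of $\mathcal{BP}_i$ are the pairs $\langle p,A\rangle$, and its stack symbols are the pairs $\langle\gamma,A\rangle$. Here $p\in P_i$, $\gamma\in\Gamma_i$, and $A$ is a label, called the *stamp*. We identify $p$ with $\langle p,\emptyset\rangle$ and $\gamma$ with $\langle\gamma,\emptyset\rangle$. Every configuration of $\mathcal P_i$ is then a configuration of $\mathcal{BP}_i$.

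For each rule $p\gamma\xrightarrow{t}q\gamma_1\cdots\gamma_k\rhd d$ of $\mathcal P_i$, where $k\ge0$, the system $\mathcal{BP}_i$ has the rules

$$\langle p,B\rangle\langle\gamma,W\rangle\xrightarrow{t}\langle q,A\rangle\langle\gamma_1,A\rangle\cdots\langle\gamma_k,A\rangle\rhd d$$

for all labels $A,B,W$ that satisfy the following conditions.

- **($\beta_0$)** $A\cap AP'=\lambda(p)\cup\{t\}$.
- **($\beta_g$)** If $B=\emptyset$, then $A\Vdash f_i$. Otherwise $B^g=Pre^g(A)$.
- **($\beta_a$)** If $ret\in A$, then $A^a=\emptyset$. If $int\in B$, then $B^a=Pre^a(A)$. If $call\in W\setminus B$, then $W^a=Pre^a(A)$.
- **($\beta_c$)** If $call\in B$, then $A^c=Pre^c(B)$. Otherwise $A^c=W^c$.

For each $\theta=\phi\,\bar U^b\psi$ in $T^g\cup T^a$ there is one accepting set $\{\langle p,A\rangle\mid A\Vdash Done_\theta\}$, where

$$Done_\theta=\begin{cases}\psi\vee\neg\theta&\text{if }b=g,\\ (\psi\vee\neg\theta)\wedge\neg\hat\theta&\text{if }b=a.\end{cases}$$

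Intuitively, $A$ is the guess for the current position, $B$ is the previous guess, and $W$ is the guess made when the top symbol was written.

**The accepting sets.** The rules never check the abstract formulas guessed at a call that does not return. The next lemma shows that the accepting sets make this check unnecessary.

**Lemma 2.** *Fix a local run of $\mathcal P_i$. Exactly one sequence of labels $A_0,A_1,\dots$ satisfies (L1)–(L3) below, namely the true one, $A_x=\{\chi\in AP'\cup T\mid\chi\text{ holds at }x\}$.*

- **(L1)** *For all $x$, $A_x\cap AP'=\lambda(p_x)\cup\{t_x\}$.*
- **(L2)** *For all $x$ and $b$: if $y=next^b_x\ne\bot$, then $A_x^b=Pre^b(A_y)$. If $next^b_x=\bot$, then $A^b_x=\emptyset$, except that nothing is required when $b=a$ and $x$ is a call.*
- **(L3)** *For each $\theta\in T^g\cup T^a$, there are infinitely many $z$ with $A_z\Vdash Done_\theta$.*

*Proof.* **The true sequence satisfies the conditions.** (L1) is clear and (L2) follows from (1). For (L3), let $\theta=\phi\,\bar U^b\psi$ and suppose that $Done_\theta$ fails at $m$. We find $z>m$ where it holds.

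If $b=g$, then $\theta$ holds at $m$, and we take a witness $z$.

If $b=a$, then $\theta$ holds at $m$ or at a call open at $m$. Let $x$ be the earliest such position, and let $z$ be a witness for $\theta$ at $x$. Then $z\ge next^a_x>m$ and $\psi$ holds at $z$. Any call $u$ open at $z$ is open at $x$, by (S2). Hence $u<x\le m<z$, so $u$ is open at $m$, and $\theta$ fails at $u$ by the choice of $x$. Thus $\hat\theta$ fails at $z$, and $Done_\theta$ holds there.

**No other sequence does.** Assume (L1)–(L3). We show, by induction on the size of $\theta=\phi\,\bar U^b\psi\in T$, that $\theta\in A_x$ iff $\theta$ holds at $x$. By (L1) and the induction hypothesis, all the labels evaluate $\phi$ and $\psi$ correctly. If $\theta$ holds at $x$, then applying (L2) backwards from a witness gives $\theta\in A_x$.

For the converse, call $x$ *wrong* if $\theta\in A_x$ but $\theta$ fails at $x$. Suppose that $x$ is wrong. If $y=next^b_x\neq\bot$, then $A_y\Vdash\psi\vee(\phi\wedge\theta)$ by (L2), while this formula fails at $y$ by (1). So $\psi$ fails at $y$, and $y$ is wrong. Repeating this, we get

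$$A_y\Vdash\theta\wedge\neg\psi\quad\text{for every }y\ne x\text{ on the }b\text{-path from }x. \tag{2}$$

Every label on this path contains $\theta$. By (L2), the path can therefore end only if $b=a$, and then only at a call with no return point.

- If $b=c$, this is impossible, since caller paths are finite.
- If $b=g$, then (2) applies to all $y>x$, contradicting (L3).
- If $b=a$, take any $z>x$. If $z$ is on the path, then $A_z\nVdash Done_\theta$ by (2). Otherwise the last position $u<z$ of the path is a call open at $z$, and $\theta\in A_u$. By (S1), $u$ lies on the caller path from $z$. Applying (L2) backwards along that path gives $\hat\theta\in A_z$, so again $A_z\nVdash Done_\theta$. This contradicts (L3).

Hence no position is wrong. ∎

**Reading the stamps.** It remains to see that the rules enforce exactly (L1), (L2) and the initial formula.

**Lemma 3.** *Let $p\omega\in P_i\times\Gamma_i^*$. Erasing stamps maps the accepting local runs of $\mathcal{BP}_i$ from $p\omega$ onto the local runs of $\mathcal P_i$ from $p\omega$ that satisfy $f_i$. Corresponding steps spawn the same configurations.*

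*Proof.* A run of $\mathcal{BP}_i$ from $p\omega$ is a run of $\mathcal P_i$, with the same spawns, together with a label $A_y$ for each step $y$. These labels must satisfy the four conditions with

$$A=A_y,\qquad B=A_{y-1},\qquad W=A_{w(y)},\qquad\text{where }A_{-1}=A_\bot=\emptyset .$$

We read each condition over all $y$.

Condition ($\beta_0$) is (L1). Given (L1), we have $B=\emptyset$ iff $y=0$, and $call\in B$ iff $y$ is an entry.

Condition ($\beta_g$) is then (L2) for $b=g$, together with $A_0\Vdash f_i$.

The three clauses of ($\beta_a$) are (L2) for $b=a$: at $ret$ positions, at $int$ positions and, by (S3), at calls that have a return point.

For ($\beta_c$), let $R_y$ be the value that (L2) prescribes for $A_y^c$, and put $R_\bot=\emptyset$. If $y$ is an entry, its caller is $y-1$, and ($\beta_c$) says that $A_y^c=R_y$. Otherwise it says that $A^c_y=A^c_{w(y)}$, while $R_y=R_{w(y)}$ by (S4). By induction on $y$, ($\beta_c$) holds everywhere iff (L2) holds for $b=c$.

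Finally, acceptance is (L3), since the control location at position $z+1$ has stamp $A_z$. So the labels form an accepting run iff they satisfy (L1)–(L3) and $A_0\Vdash f_i$. By Lemma 2, such labels exist iff $f_i$ holds at position $0$. ∎

**Spawned threads.** A new thread starts with empty stamps, so its own first step checks its formula through ($\beta_g$). The parent has nothing to do, and the main theorem follows.

**Theorem 2.** *Given a DPN $\mathcal M$, a labelling $\lambda$ of its control locations and a single-indexed CARET formula $f=\bigwedge_{i=1}^nf_i$, one can compute a GBDPN $\mathcal{BM}=\{\mathcal{BP}_1,\dots,\mathcal{BP}_n\}$ with the following property. For every global configuration $\mathcal G$ of $\mathcal M$, with return points as in Section 3.2,*

$$\mathcal G\models f\iff\mathcal G\in\mathcal L(\mathcal{BM}).$$

*Proof.* Take a global run of $\mathcal{BM}$ from $\mathcal G$ whose local runs are all accepting. Each of them starts with empty stamps. By Lemma 3, erasing all stamps gives a global run of $\mathcal M$ showing that $\mathcal G\models f$.

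Conversely, take a global run showing that $\mathcal G\models f$, and replace each local run by an accepting preimage given by Lemma 3. Starting configurations and spawns are unchanged, so this is a global run of $\mathcal{BM}$ from $\mathcal G$. ∎

**Corollary 1.** *In the setting of Theorem 2, whether $\mathcal G\models f$ is decidable in time $2^{O(|f|)}\cdot\mathrm{poly}(|\mathcal M|+|\lambda|+|\mathcal G|)$.*

*Proof.* Discard the propositions that do not occur in $f$. Each temporal operator of the original $f_i$ contributes at most two members to $T$, so there are $2^{O(|f|)}$ labels. Each rule of $\mathcal M$ yields at most one rule per triple of labels. Now apply Theorems 2 and 1. ∎

## 5 Model-Checking with Bracket Matching

One can also define return points without looking at the stack. Match the tags $call$ and $ret$ as brackets, and let the return point of a call be the position just after its matching $ret$. We call this *bracket matching*.

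**Definition 4.** A local run *respects the stack* if, whenever some call is open in the sense of Section 3.2, the step taken brings a return symbol to the top iff its tag is $ret$.

Every run respects the stack if each $int$ rule writes exactly one symbol. So do the runs of programs whose procedures use $int$ rules to push and pop their own data, and remove that data before returning.

**Proposition 1.** *On a run that respects the stack, the two definitions of return point agree. Hence Theorem 2 and Corollary 1 hold for bracket matching whenever all local runs from the elements of $\mathcal G$ and from spawned configurations respect the stack.*

*Proof.* Under both definitions the list of open calls is initially empty, and it changes in the same way. A call appends itself, and an $int$ step changes nothing. A $ret$ step removes the last open call, if there is one, and the next position is the return point of that call. ∎

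The hypothesis cannot simply be dropped, because the tags would then act as a second stack.

**Proposition 2.** *With bracket matching and unrestricted $int$ rules, it is undecidable whether $\mathcal G\models f$, even for one thread and a fixed formula. By Theorem 1, there is then no computable reduction to GBDPN membership.*

*Proof.* Let $(u_j,v_j)_j$ be an instance of Post's correspondence problem over $\{0,1\}$. The words $u\#v^{\mathrm{rev}}$ with $u=u_{j_1}\cdots u_{j_m}$, $v=v_{j_1}\cdots v_{j_m}$ and $m\ge1$ form a context-free language. Take a pushdown automaton that accepts it by final state and never empties its stack. Simulate it with $int$ rules, guessing the input. From a final state, allow a move to a location labelled $end$ that loops by $int$ steps.

Whenever a letter $s\in\{0,1\}$ is read, insert two steps that together leave the stack unchanged.

- Before $\#$, a $call$ step pushes a dummy symbol and an $int$ step pops it.
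- After $\#$, an $int$ step pushes the dummy symbol and a $ret$ step pops it.

Using fresh control locations, make a proposition $e$ true at this $call$ or $ret$ position iff $s=1$.

Under bracket matching, the caller of the $k$-th $ret$ is the $k$-th last call, if it exists. So the formula

$$F^g end\ \wedge\ G^g(call\to X^a true)\ \wedge\ G^g\big(ret\to(X^c true\wedge(e\leftrightarrow X^c e))\big)$$

holds exactly on the runs that accept a word $u\#v^{\mathrm{rev}}$ with $u=v$. Such a run exists iff the instance has a solution. ∎
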